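# SUBSTITUTES, COMPLEMENTS AND HIDDEN NETWORKS IN MONOTROPIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

The theory of substitutes and complements predicts the direction in which optimal solutions move, and it applies to any matrix of linear constraints. We ask which matrices admit such predictions. Suppose that the matrix is 4-connected and that each of three variables is a substitute of each of three others. We prove that the problem is then a generalized network flow problem, or its counterpart in node potentials, after a change of rows. For arbitrary real matrices we characterize the linearly independent sets of pairwise substitutes: they are supplies at nodes of a generalized network, to which subproblems may be attached along subspaces of dimension at most two. It follows that a 4-connected problem with $n$ variables and neither network form has at most $n^{5/3}+n$ pairs of substitutes or complements.

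*Key words:* Monotropic programming, qualitative sensitivity analysis, substitutes, complements, generalized networks, matroid connectivity.

## 1. Introduction

A monotropic problem minimizes a separable convex cost $\sum_j c_j(x_j,t_j)$ subject to $Ax=b$. Gautier, Granot, and Zheng (1998) extended to this class the qualitative sensitivity analysis developed for network flows by Granot and Veinott (1985). Under their hypotheses on the costs, the optimal $x_i$ can be selected monotone in $t_j$ whenever $i$ and $j$ are substitutes or complements. Both relations depend on $A$ alone.

This leaves open how often the hypothesis holds outside networks. Deciding whether it holds for one pair is computationally hard, as those authors point out. A modeler, however, usually wants several decisions to be monotone in several parameters. We show that this requirement is very rigid.

The paper has three aims. First, in §4 we describe all real matrices in which a given independent set of variables are pairwise substitutes. Next, in §5 we consider three parameters and three decisions. If the two triples are linked by connectivity three, the decisions lie in one component, and all nine cross pairs are substitutes, then the decisions are mutual substitutes or mutual complements. For 4-connected matrices these results together force a network structure. Finally, in §6 we bound the number of monotone pairs in the remaining 4-connected problems, and we show that a single parameter does not suffice for the conclusion. The case of two parameters remains open.

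Substitutes and complements in networks go back to Shapley (1961). They were studied for linear systems by Provan (1987) and for networks with gains by Gautier and Granot (1996). In oriented matroids such pairs are called inseparable. Cordovil and Duchet (1990) treat the uniform case, and Keijsper, Pendavingh, and Schrijver (2000) give a forbidden-minor test that we use in §5.

The closest structural result is due to Seymour (1986). Three elements of an internally 4-connected binary matroid lie in no common circuit only if they form a cocircuit, or the matroid is graphic and they meet at a vertex. Triples in circuits are taken up again by Geelen, Gerards, and Whittle (2026). Theorem 2 below is a signed counterpart of this line of work. We have not compared it in detail with the latter preprint, and the two may overlap. The hypothesis of Theorem 3 is of a different kind, since it allows all six variables to lie in one circuit. Our proofs borrow two classical devices: growing a hyperplane to isolate a node, which goes back to Tutte, and using a linking theorem to replace one side of a separation.

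## 2. Notation and preliminaries

Let $A$ be a real matrix of full row rank with $n$ columns. We identify each variable with its column, and write $\langle X\rangle$ for the span of a set $X$. An *elementary vector* is a nonzero vector $e$ of the null space whose support $\sigma(e)$ is minimal. Variables $i,j$ are *substitutes* if $e_ie_j\le0$ for all elementary vectors, *complements* if $e_ie_j\ge0$ for all of them, and *conformal* in either case.

A vector is an *arc* on a given basis if it has at most one positive and at most one negative coordinate. A matrix whose columns are arcs is a *generalized network matrix*. A *dual* $A^*$ is a matrix whose null space is the row space of $A$.

**Connectivity.** For a set $X$ of columns with complement $X^c$, and for disjoint sets $I,J$, put
$$\lambda(X)=\dim(\langle X\rangle\cap\langle X^c\rangle),\qquad \kappa(I,J)=\min\{\lambda(X):I\subseteq X\subseteq J^c\}.$$
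The function $\lambda$ is submodular. The matrix is *4-connected* if $n\ge6$ and $\lambda(X)\ge\min(|X|,|X^c|,3)$ for all $X$.

**Standard facts.** See Rockafellar (1984) and Oxley (2011).

- **(F1)** A *minor* is obtained by deleting columns and by contracting columns, that is, factoring out their span. Its elementary vectors are restrictions of elementary vectors of $A$. Hence substitutes and complements remain so.
- **(F2)** $A$ and $A^*$ have the same $\lambda$. Substitutes in $A$ are exactly complements in $A^*$.
- **(F3)** A null vector whose support has nullity $d$ is a sum of at most $d$ elementary vectors that agree with it in sign.
- **(F4)** The nonzero entries of a tableau define a bipartite graph on the basic and nonbasic columns. Its components are the *components* of $A$. A pivot on an edge $vw$ exchanges $v$ and $w$, and otherwise changes only entries joining a neighbor of $v$ to a neighbor of $w$. Minors correspond to submatrices of tableaux.
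- **(F5)** Let a column $k$ outside a minor lie in the same component as one of the minor's columns. Then some tableau displays the minor with $k$ adjacent to it. To see this, pivot repeatedly at $k$ along a shortest path.

**Systems.** A *system* $(E,S)$ is a matrix whose columns are divided into an independent set $S$ of *terminals* and a remainder $E$. Put $T=\langle S\rangle$ and $V=\langle E\cup S\rangle$.

A *base* is a set $B\subseteq E$ that is a basis of $V$ modulo $T$, and $\pi_B:V\to T$ is the projection along $\langle B\rangle$. A *route* is a minimal subset of $E$ that is dependent modulo $T$. The value in $T$ of its dependency, defined up to a scalar, is its *trace*. For $F\subseteq E$, the space $\langle F\rangle\cap T$ is spanned by traces.

For $X\subseteq E$ put
$$O(X)=\langle (E\setminus X)\cup S\rangle,\qquad \partial X=\langle X\rangle\cap O(X).$$
The set $X$ is *proper* if $O(X)\ne V$. It is a *box* if it is proper and $\dim\partial X\le2$.

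## 3. Structure of monotone problems

**Theorem 1 (Hidden Network).** *Let $A$ be 4-connected. Suppose that either*

*(i) three variables are pairwise conformal, or*

*(ii) there are disjoint triples $I,J$ such that, after reversing the signs of some variables, every $i\in I$ is a substitute of every $j\in J$.*

*Then $A$ or $A^*$ is row-equivalent to a generalized network matrix.*

If the conclusion holds for $A$, the constraints express conservation of flow with positive gains. If it holds for $A^*$, the feasible solutions have the form $x_j=x_j^0+\alpha_jp_{u(j)}-\beta_jp_{v(j)}$, with $\alpha_j,\beta_j\ge0$ and free potentials $p$.

The next two results do not assume 4-connectivity.

**Theorem 2 (Sets of Substitutes).** *The terminals of a system $(E,S)$ are pairwise substitutes if and only if there is an independent set of vectors $\mathcal N\supseteq S$ (the nodes), with span $W$, such that:*

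*(a) every column in $W$ is an arc on $\mathcal N$;*

*(b) the other columns can be partitioned into sets $X_1,\dots,X_p$ whose spans are independent modulo $W$, with $\dim(\langle X_l\rangle\cap W)\le2$;*

*(c) every minimal dependency of $X_l$ modulo $W$ has an arc on $\mathcal N$ as its value.*

Thus each $X_l$ is a subproblem with its own rows, which communicates with the network through at most two dimensions.

**Theorem 3 (Cross Effects).** *Let $I,J$ be disjoint triples with $\kappa(I,J)=3$, and let $I$ lie in one component. If every $i\in I$ is a substitute of every $j\in J$, then the members of $I$ are pairwise substitutes or pairwise complements.*

**Proof of Theorem 1.** In case (i), sign reversals make the three variables pairwise substitutes or pairwise complements. In case (ii), Theorem 3 gives this conclusion for $I$. Sign reversals preserve arcs. By (F2) we may therefore assume that a triple $S$ consists of pairwise substitutes. It is independent because $\lambda(S)=3$.

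A nonempty $X_l$ in Theorem 2 would satisfy $\lambda(X_l)\le2$, $\lambda(X_l)<|X_l|$ and $|X_l^c|\ge3$, contrary to 4-connectivity. Hence all columns are arcs on $\mathcal N$. □

## 4. Sets of substitutes

This section proves Theorem 2. We first treat systems without boxes, removing one node at a time.

### 4.1. Four lemmas

The first lemma is a form of the linking theorem of Tutte (1965).

**Lemma 4 (Linking).** *Let $(E,S)$ be a system.*

*(a) For every subspace $Y\subseteq V$ there are a base $B$ and a set $X\subseteq E$ with*
$$\dim\big((\langle X\rangle+Y)\cap O(X)\big)\le\dim\pi_B(Y).$$

*(b) Let $X\subseteq E$, let $Q\supseteq\langle X\rangle$ be a subspace, and put $L=Q\cap O(X)$. Either some $X_1\subseteq E\setminus X$ satisfies*
$$\dim\big((Q+\langle X_1\rangle)\cap O(X\cup X_1)\big)<\dim L,$$
*or some base $K$ of $(E\setminus X,S)$ satisfies $\langle K\rangle\cap Q=0$.*

**Proof.** By the matroid intersection theorem (Edmonds 1970), there is an $X$ such that a largest subset of $E$ independent both modulo $Y$ and modulo $T$ has size
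$$\dim(\langle X\rangle+Y)-\dim Y+\dim O(X)-\dim T.$$
Extend that subset to a base $B$. Then (a) follows from $\dim\pi_B(Y)=\dim(Y+\langle B\rangle)-|B|$.

For (b), apply (a) to $L$ in $(E\setminus X,S)$. The intersection displayed in (b) equals $(L+\langle X_1\rangle)\cap O(X\cup X_1)$. □

In the second alternative of (b), contracting $K$ leaves $Q$ unchanged and maps $O(X)$ onto $T$.

**Lemma 5 (Traces).** *The terminals are pairwise substitutes if and only if all traces are arcs on $S$.*

**Proof.** A route together with the support of its trace is an elementary support. This gives necessity.

Conversely, let an elementary vector $e$ meet $S$, and put $F=\sigma(e)\cap E$. The restriction of $e$ to $S$ has minimal support in $\langle F\rangle\cap T$, a space spanned by arcs. Eliminating a coordinate between two arcs produces an arc. Eliminating all coordinates outside $\sigma(e)$ therefore shows that the restriction is an arc. □

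**Lemma 6.** *Let a matrix have one component, and let $\varphi$ be a linear map of rank at least two on its null space. Then some plane contains three elementary vectors with pairwise independent images.*

**Proof.** Choose a tableau and two nonbasic columns whose fundamental vectors have independent images, at minimum distance. Suppose the distance exceeds two. The next nonbasic column $g$ on a shortest path has image zero, by minimality. Pivoting on $g$ and its predecessor preserves the two images and shortens the path.

So the two columns have a common basic neighbor. Eliminating it gives the third vector. □

Call a vector $u$ *nodal* if every $\pi_B(u)$ is a nonnegative multiple of a terminal. A unit supply at a node of a generalized network has this property.

**Lemma 7 (Two Nodal Vectors).** *Let $u,v$ be nodal and let $\delta=u\pm v$. Let $F\subseteq E$ be independent modulo $T$, with $\delta\in\langle F\rangle+T$ and $\delta\notin\langle F\rangle$. If $\delta=u+v$, assume also the following: whenever $G\subseteq E$ is independent modulo $T$ and $\langle G\rangle+T$ contains $\delta$ but not $u$, the $T$-component of $\delta$ is an arc. Then some $X\subseteq E$ satisfies*
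$$\dim\big((\langle X\rangle+\mathbb R\delta)\cap O(X)\big)\le1,\qquad u\in\langle X\cup F\rangle+T.\tag{1}$$

**Proof.** We use induction on $|E|$. If $u\in\langle F\rangle+T$, take $X=\emptyset$. Assume otherwise.

Suppose first that $F=\emptyset$, so that $\delta$ is a nonzero arc. If it has two nonzero coordinates, then $\delta=u-v$, and every $\pi_B(u)$ equals the positive part $t$ of $\delta$. If it has one, every $\pi_B(u)$ is a multiple of $\delta$, and we put $t=0$.

In both cases all projections of $Y=\langle\delta,u-t\rangle$ have dimension one. Lemma 4(a) gives $X$ with $(\langle X\rangle+Y)\cap O(X)=\mathbb R\delta$. Writing $u-t$ as a sum of vectors in $\langle X\rangle$ and $O(X)$ proves (1).

Now let $f\in F$, and apply induction after contracting $f$. We obtain $X\subseteq E\setminus\{f\}$ such that $u\in\langle X\cup F\rangle+T$ and, with $Q=\langle X\rangle+\mathbb R\delta$,
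$$\dim\big((Q+\mathbb Rf)\cap O(X)\big)\le2.$$
We are done unless $L=Q\cap O(X)$ is a plane, which then contains $f$.

Write $\delta=y+y'$ with $y\in\langle F\cap X\rangle$ and $y'\in\langle F\setminus X\rangle+T$. Then $y'\in L\setminus\langle F\rangle$, so
$$L=\langle f,y'\rangle\subseteq\langle F\rangle+T,\qquad\langle F\cap X\rangle\cap O(X)=0.\tag{2}$$

Apply Lemma 4(b). In its first alternative, $X\cup X_1$ satisfies (1). In the second, contract $K$ and delete the other columns outside $X$, which now lie in $T$. The smaller system $(X,S)$ satisfies the hypotheses with $F\cap X$, by (2) and because $y'$ remains nonzero.

Induction gives $X'\subseteq X$. Since $Q$ was unchanged, $X'$ satisfies the first part of (1) in the original system. Moreover $u=p+q$, with $p\in\langle X'\cup(F\cap X)\rangle$ and $q\in O(X)$. As $u\in\langle X\cup F\rangle+T$, the vector $q$ differs from a vector of $\langle F\setminus X\rangle+T$ by a vector of $\partial X\subseteq L$. By (2), $q\in\langle F\rangle+T$. □

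### 4.2. Systems without boxes

**Theorem 8.** *If a system has no boxes and all its traces are arcs, then $V$ has a basis containing $S$ on which every column is an arc.*

**Proof.** We use induction on $\dim V$. Discard zero columns. If $V=T$, each column of $E$ is a trace and we are done. Otherwise $S\neq\emptyset$, since $E$ is not a box. Fix $c\in S$, and put $S'=S\setminus\{c\}$ and $T'=\langle S'\rangle$.

**Step 1: A subsystem avoiding $c$.** Call a route *full* if its trace has two nonzero coordinates, both in $S'$. Let $V'$ be maximal among the subspaces that avoid $c$ and are spanned by $S'$ and some full routes. Put $E'=E\cap V'$ and $\Sigma=(E',S')$. Unless stated otherwise, $O$, $\partial$ and bases now refer to $\Sigma$.

A *lobe* is a proper set $X\subseteq E'$ with $\dim\partial X=1$. We record three properties.

(P1) *If $X$ is proper, then $\partial X\ne0$. If $X$ is a lobe, some base $K$ of $(E'\setminus X,S')$ projects $\partial X$ onto a line with two nonzero coordinates.*

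One of the full routes spanning $V'$ meets $X$. The part of its dependency supported on $X$ gives a nonzero vector of $\partial X$. Extend the rest of the route to a base $K$. That vector then projects to the trace.

(P2) *Every nonzero $y\in V'$ has a nonzero projection.*

Otherwise Lemma 4(a) gives a proper set with $\partial X=0$.

For a lobe $X$, each set $B_X\subseteq X$ that is a basis modulo $O(X)$ defines a projection onto $O(X)$. The resulting images of a vector differ by elements of $\partial X$.

(P3) *A vector $y\notin O(X)$ has at least two such images.*

If $y'$ were its only image, then $y-y'$ would lie in every $\langle B_X\rangle$. Every base contains some $B_X$, so this contradicts (P2).

**Step 2: $V=V'\oplus\mathbb Rc$.** Call a vector of $V'$ *thin* if each of its projections has at most one nonzero coordinate.

No plane $Y$ contains three pairwise independent thin vectors. If one did, no $\pi_B$ would be injective on $Y$. Lemma 4(a) and (P1) would give a lobe $X$ with $(\langle X\rangle+Y)\cap O(X)=\partial X$. One of the three vectors lies outside $O(X)$. By (P3) it has a nonzero image in $\partial X$, so by (P1) it is not thin.

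Suppose $V\ne V'+\mathbb Rc$, and let $X$ be a component of the columns that are nonzero modulo $V'+\mathbb Rc$. Let a minimal dependency of $X$ in this quotient have value $x+\gamma c$, with $x\in V'$. For every base $B$, the vector $\pi_B(x)+\gamma c$ is a trace of the original system.

If $\gamma\ne0$, then $x$ is thin. If $\gamma=0$ and $x$ is not thin, we obtain a full route that enlarges $V'$ while still avoiding $c$. Thus $x$ is always thin. By Lemma 6, these vectors $x$ span at most a line. So $X$ is a box of the original system, a contradiction.

**Step 3: Splitting the terminal.** Scale the columns of $E\setminus E'$ to the form $c-u_i$, with $u_i\in V'$ and $i\in\Lambda$. Call them *links*. Each $u_i$ is nodal in $\Sigma$, because $c-\pi_B(u_i)$ is a trace.

For $U\subseteq\Lambda$, form $\Sigma_U$ from $\Sigma$ by adding, for each $i\in U$, a new independent terminal $c_i$ and the column $c_i-u_i$. Write $T_U$ and $O_U$ for the spaces associated with $\Sigma_U$. A route of $\Sigma_U$ has a dependency
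$$\sum_{f\in E'}w_ff-\sum_{i\in U}w_iu_i=x\in T'.\tag{3}$$
Its trace is $x+\sum w_ic_i$. It is also a route of the original system, with trace $x+(\sum w_i)c$.

Our goal is to show that all traces of $\Sigma_\Lambda$ are arcs. Routes with at most one link cause no difficulty. We need two more properties.

(P4) *If $i\notin U$ and all traces of $\Sigma_{U\cup\{i\}}$ are arcs, then $u_i$ is nodal in $\Sigma_U$.*

This holds because $c_i-\pi_B(u_i)$ is a trace.

(P5) *Let $0\ne\delta\in V'$, and let $X$ be a set of nonterminal columns of $\Sigma_U$ for which $G=(\langle X\rangle+\mathbb R\delta)\cap O_U(X)$ has dimension at most one. Then $X\subseteq E'$, and $u_j\in O(X)$ for all $j\in U$.*

Put $X'=X\cap E'$. The space $(\langle X'\rangle+\mathbb R\delta)\cap O(X')$ is nonzero: use (P1) if $X'$ is proper, and $\delta$ otherwise. It therefore equals $G$. Write $u_j=p+q$ with $p\in\langle X'\rangle$ and $q\in O(X')$. If link $j$ belonged to $X$, then $c_j-q$ would lie in $G\subseteq V'$. So it does not, and then $p\in G\subseteq O(X')$. This proves (P5).

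A *tie* is a route (3) with exactly two links and with $x\ne0$.

**Step 4: Applying Lemma 7.** Consider a route containing links $i$ and $l$, and let $F$ be the rest of it. Let $U$ exclude $i,l$ and contain its other links. Put
$$u=|w_i|u_i,\qquad v=|w_l|u_l,\qquad\delta=\operatorname{sign}(w_i)(w_iu_i+w_lu_l).$$
Suppose that Lemma 7 applies to these data in $\Sigma_U$, and let $X$ satisfy (1). By (P5), $X\subseteq E'$.

Write $\delta=y+y'$ with $y\in\langle F\cap X\rangle$ and $y'\in\langle F\setminus X\rangle+T_U$. Since $y'\notin\langle F\rangle$, the intersection in (1) is $\mathbb Ry'$. Hence $\langle F\cap X\rangle\cap O_U(X)=0$, and the spaces $\langle X\rangle$ and $O_U(X)$ are independent modulo $\langle F\rangle+T_U$.

In this quotient $u$ is nonzero, by minimality of the route, and it lies in the image of $\langle X\rangle$. Consequently
$$X\text{ is a lobe},\qquad \partial X=\mathbb Ry',\qquad\delta\in\langle X\rangle,\qquad u_i,u_l\notin O_U(X)+\langle F\rangle.\tag{4}$$

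Take $K$ from (P1). By (4), the set $(F\cap X)\cup K$ together with the two links contains a tie. Its link coefficients are $w_i,w_l$, and its vector $x$ has two nonzero coordinates. Its trace in the original system is an arc, so
$$i\text{ and }l\text{ are tied},\qquad w_i+w_l=0.\tag{5}$$

Lemma 7 applies to every tie with $U=\emptyset$. Its extra hypothesis holds because the original traces are arcs. Thus every tie has opposite link coefficients.

**Step 5: If $i,l$ are not tied, all traces of $\Sigma_{\{i,l\}}$ are arcs.** We must exclude a route $R$ with $x=0$ and $w_i,w_l>0$. Regard its links as the vectors $-u_i,-u_l$, so that $\langle R\rangle\cap T'=0$.

By (P2) there is a minimal $K\subseteq E'$, independent modulo $T'$, with $\langle R\cup K\rangle\cap T'\ne0$. The dependencies of $R\cup K$ modulo $T'$ form a plane. It is spanned by $w$ and a dependency $w'$ with value $x'\neq0$.

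The ratios $w'_r/w_r$, $r\in R$, are not all equal, since $K$ is independent modulo $T'$. For each such ratio $\theta$, the vector $w'-\theta w$ defines a route with value $x'$. This route is not a tie, so it omits a link. Hence the ratios take exactly two values, one at each link.

The two resulting routes have one link each, with coefficients of opposite signs. Since $u_i$ and $u_l$ are nodal, $x'$ is both nonnegative and nonpositive. This is a contradiction.

**Step 6: There are no ties.** Otherwise let $\Gamma\subseteq\Lambda$ be a component, with at least two members, of the graph of tied pairs. Let $\Delta\neq0$ be the span of the differences $u_i-u_l$ for $i,l\in\Gamma$.

Let $U$ be empty, or a singleton outside $\Gamma$. By Step 5 and (P4), each $u_i$ with $i\in\Gamma$ is nodal in $\Sigma_U$. Call a lobe *$U$-good* if $u_j\in O(X)$ for $j\in U$. Its boundary is then one-dimensional in $\Sigma_U$ as well. Step 4 gives a $U$-good lobe for every tie in $\Gamma$.

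We claim that two $U$-good lobes $X,X'$ lie in a common one whenever some $u_i$, $i\in\Gamma$, lies outside both $O(X)$ and $O(X')$. Work in $\Sigma_U$. If $\dim\partial(X\cup X')\le1$, the claim follows from (P5).

Otherwise submodularity holds with equality and $\partial(X\cap X')=0$, so $X\cap X'=\emptyset$ by (P1). Equality gives
$$O_U(X)\cap O_U(X')=O_U(X\cup X'),\qquad\partial(X\cup X')=\partial X\oplus\partial X'.$$
Apply Lemma 4(b) to $X\cup X'$ and its span. The first alternative proves the claim by (P5). In the second, (P3) shows that the projections of $u_i$ along the bases $B_X\cup B_{X'}\cup K$ include the vertices of a nondegenerate parallelogram. These cannot all lie on nonnegative coordinate axes, because opposite vertices have equal sums. This proves the claim.

Since $\Gamma$ is connected, one $U$-good lobe $X_U$ contains the lobes of all its ties. By (4) and (5), $\Delta\subseteq\langle X_U\rangle$.

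The sets $X_U$ contain a common proper set. Fix a tie in $\Gamma$, with data $F,u$. Modulo $\langle F\rangle+T'$, let $Z$ be a component of $E'$ in whose span $u$ has a nonzero part. Then $Z$ is proper. By the independence established in Step 4, $Z$ lies in the lobe of this tie for every $U$.

The function $h(X)=\dim((\langle X\rangle+\Delta)\cap O(X))$ is submodular, is at least one by (P1), and equals one on each $X_U$. Therefore $X=\bigcap_UX_U$ has $h(X)=1$. It is proper because it contains $Z$, and $u_j\in O(X)$ for every $j\notin\Gamma$.

Return to the original system and add the links of $\Gamma$ to $X$. The remaining columns span $O(X)+\mathbb Rc\ne V$. The enlarged set is spanned by $\langle X\rangle+\Delta$ and one link, so its boundary has dimension at most two. It is a box, a contradiction.

**Step 7: All traces of $\Sigma_\Lambda$ are arcs.** Otherwise choose an offending route whose set $U$ of links is smallest. Steps 5 and 6 give $|U|\ge3$.

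For distinct $i,l\in U$, both $u_i$ and $u_l$ are nodal in $\Sigma_{U\setminus\{i,l\}}$, by (P4). Along a base containing the rest of the route, $w_iu_i+w_lu_l$ projects to
$$-x-\sum_{j\in U\setminus\{i,l\}}w_jc_j\neq0.$$
So the link coefficients cannot all have one sign. Choose $i,l$ with opposite signs. Lemma 7 applies, and (5) gives a tie, contrary to Step 6.

**Step 8: Induction.** By Lemma 5 the terminals of $\Sigma_\Lambda$ are pairwise substitutes. Contract its links, which identifies $c_i$ with $u_i$. The vectors in $S'\cup\{u_i\}$ are then pairwise substitutes, so a minimal dependency among them is a zero vector or a positive proportionality.

Choose from them an independent set $S''\supseteq S'$ such that each $u_i$ is a nonnegative multiple of a member of $S''$ or is zero. All traces of $(E',S'')$ are arcs. A box of this system would be a box of the original one, since the outside spans differ only by $\mathbb Rc$.

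By induction, $V'$ has a basis containing $S''$ on which the columns of $E'$ are arcs. Adding $c$ makes the links arcs as well. □

### 4.3. Proof of Theorem 2

If (a)–(c) hold, all traces of $(E,\mathcal N)$ are arcs. Lemma 5 and (F1) give sufficiency.

For necessity, call a subspace $W\supseteq T$ *admissible* if every component $X$ of the nonzero columns modulo $W$ has $\dim L_X\le2$, where $L_X=\langle X\rangle\cap W$. The space $V$ is admissible. Choose a minimal admissible $W$. Let $E_0$ consist of the columns of $E$ in $W$, together with the values of all minimal dependencies of these components. Then $(E_0,S)$ is a system spanning $W$.

Its traces are arcs. A route $R$ with nonzero trace is linearly independent, so it uses at most two values from each component. Replace one value by the support of its dependency, and two values by the whole component. We obtain $Z\subseteq E$ with $\langle Z\rangle\cap W=\langle R\rangle$. The line $\langle R\rangle\cap T$ is therefore spanned by an original trace.

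Suppose that $(E_0,S)$ has a box $Y$, and put $W'=O(Y)$. If $L_X\not\subseteq W'$, then $L_X\subseteq\langle Y\rangle$. This is clear when $L_X$ is a line. When it is a plane, Lemma 6 supplies three pairwise independent values, and at least two lie outside $W'$.

Let $Z$ consist of these components and the original columns in $W\setminus W'$. Then $\langle Z\rangle\cap W'\subseteq\partial Y$. Modulo $W'$, the spans of $Z$ and of the other components are independent. So $W'$ is admissible, contrary to minimality.

Theorem 8 now gives a basis $\mathcal N$ of $W$ satisfying (a)–(c). □

## 5. Three parameters and three decisions

This section proves Theorem 3. Call a vector *mixed* on a triple if its three entries there are nonzero and do not all have the same sign. We show that the absence of mixed vectors suffices, and then exclude them.

### 5.1. A sign criterion

**Lemma 9.** *Let a triple $I$ lie in one component. If no elementary vector of $A$ or $A^*$ is mixed on $I$, its members are pairwise substitutes or pairwise complements.*

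**Proof.** Let $I=\{a_1,a_2,a_3\}$, and suppose that $a_1,a_2$ are not conformal. Keijsper, Pendavingh, and Schrijver (2000) prove that a nonconformal pair remains so in some minor whose matroid is $U_{2,4}$ or $M(K_4)$. By (F5) and duality, we may assume that $a_3$ is a nonzero vector in the span of this minor.

For $U_{2,4}$, the other two columns can be signed so that one of them, $r$, is a positive combination of $a_1,a_2$. The other, $p$, has coefficients of opposite signs. The functional vanishing on $r$ has opposite signs on $a_1,a_2$, so it vanishes on $a_3$. Thus $a_3=\alpha r$. The functional vanishing on $p$ forces $\alpha>0$. The dependency on $I$ is then mixed.

For $M(K_4)$, the pair consists of opposite edges. The other columns can be scaled and named so that
$$a_1=r+p=s+q,\qquad a_2=s-p=r-q.$$
The functional vanishing on $r,s$ forces $a_3=\alpha r+\beta s$. The one vanishing on $p,q$ forces $\alpha+\beta\ge0$. If $\alpha\beta\ne0$, then
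$$a_3=\alpha a_1+\beta a_2+(\beta-\alpha)p$$
gives a mixed elementary vector. If $\beta=0$, use $a_3=\alpha(a_1+a_2-s)$. The case $\alpha=0$ is symmetric.

All three pairs are therefore conformal. By (F5) there is a connected minor on $I$, of rank one or two. Hence $I$ lies in the support of an elementary vector of $A^*$ or $A$. Its signs on $I$ agree, and the conclusion follows with (F2). □

### 5.2. Blocks

A *$k$-block* is a pair of disjoint $k$-sets $I,J$ with $\kappa(I,J)=k$, such that every cross pair consists of substitutes. Reversing the signs of $J$ turns a block of $A$ into a block of $A^*$. Blocks have the following properties.

**(B1) Mates.** Apply Lemma 4(a) with terminals $I$, subspace $\langle J\rangle$, and $E$ the columns outside $I\cup J$. We get a tableau with $I$ basic, $J$ nonbasic, and a nonsingular $I\times J$ submatrix. Any such submatrix and its inverse are nonnegative, so it has one positive entry in each row and column. After the other basic columns are contracted, each $j\in J$ is a positive multiple of its *mate* $j'\in I$.

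**(B2) Columns in $\langle J\rangle$.** Deleting a column $f\notin I\cup J$ that lies in $\langle J\rangle$ leaves a block. Moreover $f$ is an arc on $J$. If two of its coordinates had the same sign, replacing one of them by its mate would violate the block condition.

**(B3) Cuts.** Suppose that contracting $f\notin I\cup J$ lowers $\kappa(I,J)$. Then the other columns have a partition $X\supseteq I$, $Y\supseteq J$ with
$$\lambda(X)=\lambda(Y)=k,\qquad f\in L=\langle X\rangle\cap\langle Y\rangle.$$
Lemma 4(b), with terminals $J$, gives a minor on $X\cup\{f\}\cup J$ in which $\langle X\rangle$ is unchanged and $L=\langle J\rangle$. The values of $\lambda$ on subsets of $X\cup\{f\}$ are unchanged, so $I,J$ remains a block. We call this operation *shrinking* $Y$.

**Lemma 10.** *In a 2-block, if the members of $J$ are substitutes, so are those of $I$.*

**Proof.** Take a counterexample with fewest columns, and an elementary vector $e$ positive on $I$. Its support contains at most one member of $J$. It cannot lie within $I\cup J$, since identifying mates would then make $I$ dependent.

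Choose $f\in\sigma(e)\setminus(I\cup J)$. By minimality, (B3) applies. Shrink $Y$, and let $A'$ be the result with $f$ deleted. By minimality, all members of $I\cup J$ are pairwise substitutes in $A'$.

The set $Z=\sigma(e)\cap X$ is independent. If $f\notin\langle Z\rangle$, then $\langle Z\rangle\cap L$ is the line spanned by $\sum_{z\in Z}e_zz$. This gives an elementary vector of $A'$ positive on $I$, a contradiction.

Otherwise $\sigma(e)=Z\cup\{f\}$. Replace $f$ in $e$ by its expression as an arc on $J$. If that arc has one nonzero coordinate, we obtain the same contradiction. If it has two, we obtain a null vector of $A'$ with three positive entries on $I\cup J$. By (F3), one of at most two elementary summands has two of these entries, again a contradiction. □

**Lemma 11.** *In a 3-block, no elementary vector is mixed on $I$.*

**Proof.** Take a counterexample with fewest columns, and let $e$ be mixed on $I$. Then $e$ vanishes on $J$. Since $I$ is independent, $\sigma(e)\setminus I$ is nonempty. By minimality, each of its members has a cut as in (B3). Choose such a member $f$ and a cut with $|Y|$ smallest.

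We claim that $\sigma(e)\cap Y=\emptyset$. Otherwise take $g$ in this intersection, with cut $X',Y'$. By submodularity, both $Y\cap Y'$ and $(Y\cap Y')\cup\{g\}$ have $\lambda=3$. Since $g\in\langle X'\rangle$, this forces $g\in\langle Y\cap Y'\rangle$. So $g$ has a cut with a smaller side $Y\cap Y'$, a contradiction.

Shrinking $Y$ therefore preserves $e$, and we may assume that $f\in\langle J\rangle$. By (B2), $f$ is an arc on $J$. It is not parallel to a member of $J$, which could otherwise replace it in $e$. After positive scaling,
$$f=j_1-j_2,\qquad J=\{j_1,j_2,j_3\}.$$

Let $A'$ be the matrix without $f$. Replace $f$ by $j_1-j_2$ in $e$ and apply (F3). There are at most two summands. Each meets $J$, because $\sigma(e)\setminus\{f\}$ is independent. Each therefore has entries of only one sign on $I$. After relabeling, $A'$ has elementary vectors $e^1,e^2$ with
$$i_1,i_2,j_1\in\sigma(e^1),\qquad i_3,j_2\in\sigma(e^2),\qquad e^1_{i_1}e^1_{i_2}>0.\tag{6}$$

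*Case 1: $I$ does not lie in one component of $A'$.* By (6) and (B1), one component contains $i_1,i_2,j_1,j_3$, which form a 2-block. Another contains $i_3,j_2$. By Lemma 10 and (6), some elementary vector of the first component is positive on $j_1$ and $j_3$.

In that vector replace $j_1$ by $f+j_2$, and eliminate $j_2$ using $e^2$. The result is elementary, since its support without $f$ is a union of independent sets from different components. It is positive on $i_3$ and $j_3$, a contradiction.

*Case 2: $I$ lies in one component of $A'$.* By minimality, neither $A'$ nor its dual has an elementary vector mixed on $I$. Lemma 9 and (6) show that the members of $I$ are pairwise complements in $A'$.

Among the tableaux of $A'$ described in (B1), choose one minimizing the distance from $\{j_3,j_3'\}$ to the other four members of $I\cup J$. A shortest path has an interior vertex. Suppose it has at least two, and pivot on the first two. In the $I\times J$ submatrix this can change only entries between nonmates, all in one row or one column. The submatrix stays nonsingular, so by (B1) it is unchanged. The pivot then shortens the path, a contradiction. Thus there is exactly one interior vertex $v$.

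If $v$ is nonbasic, contract the basic columns outside $I$. The expression of $v$ involves $j_3'$ and another member of $I$. Their coefficients have the same sign, because they are complements. Replacing $j_3'$ by $j_3$ violates the block condition.

If $v$ is basic, contract the basic columns outside $I\cup\{v\}$. After scaling the mates, we have $j_h=j_h'+t_hv$ for $h=1,2,3$. Here $t_3\ne0$, and by symmetry we may assume $t_1\ne0$. Whenever $h\neq l$ and $t_ht_l\ne0$, the elementary relation
$$t_l(j_h-j_h')-t_h(j_l-j_l')=0$$
forces $t_ht_l<0$. Hence $t_2=0$.

Restore $f$ and substitute $j_1=f+j_2'$. We obtain
$$t_3(f+j_2'-j_1')-t_1(j_3-j_3')=0.$$
This relation is elementary because $I\cup\{j_3\}$ is a basis. It contains $j_3$ and two members of $I$ with opposite signs, a contradiction. □

**Proof of Theorem 3.** Apply Lemma 11 to $A$ and to $A^*$, and then apply Lemma 9. □

## 6. Consequences and examples

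### 6.1. The number of monotone pairs

**Corollary 12.** *Let $A$ be 4-connected, and suppose that neither $A$ nor $A^*$ is row-equivalent to a generalized network matrix. Then the graph of conformal pairs contains no triangle and no $K_{3,9}$, and it has at most $n^{5/3}+n$ edges.*

**Proof.** Triangles are excluded by Theorem 1(i). A variable conformal with three given ones has one of four sign patterns, up to reversal. Among nine such variables, three share a pattern, and Theorem 1(ii) applies. Finally, Kővári, Sós, and Turán (1954) bound the number of edges in a graph without $K_{s,t}$ by $\frac12(t-1)^{1/s}n^{2-1/s}+\frac12(s-1)n$. Take $s=3$ and $t=9$. □

For a nonconformal pair, no direction of change is valid for all costs. Indeed, bounds can fix every variable outside the support of any chosen elementary vector, so that all feasible changes are multiples of that vector. In the problems of Corollary 12, the matrix thus determines only a vanishing fraction of the cross effects as $n$ grows.

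### 6.2. Two variables are not enough

Take an $r\times2r$ Vandermonde matrix with increasing nodes, where $r\ge4$. It is 4-connected. Its elementary vectors alternate in sign, so consecutive columns are substitutes.

Every nonzero vector in its row space or null space has at least $r+1$ nonzero entries. An $r\times2r$ generalized network matrix has a row with at most four. So neither conclusion of Theorem 1 holds.

### 6.3. One parameter is not enough

Let $r\ge4$. Take the incidence matrix of $K_{r,r+1}$ and delete the row of a vertex of degree $r$. Orient its edges so that they become positive unit columns. Add the all-ones column $q$. The graphic matroid is 4-connected, and $q$ is not spanned by two other columns, so the new matrix is 4-connected.

Expressing $q$ in any spanning tree gives nonnegative coefficients on the unit columns. Hence $q$ is a substitute of all $r$ of them.

Neither network form is possible. A nonzero vector of the row space is nonzero on at least $r$ edges. If it vanishes on $q$, its node potentials take at least three values, and it is nonzero on at least $3r/2$ edges. A generalized network form would therefore have at least $(2r-2)\cdot3r/2+2r$ nonzero entries on the edges. This exceeds the permitted $2r(r+1)$. A dual matrix has $r^2-r+1$ rows with at least four nonzero entries each, which also exceeds two per column.

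Thus one parameter can have arbitrarily many monotone effects without forcing either network form. We do not know whether two parameters with sufficiently many common substitutes force one.
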